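# On the Entropy of Images Generated by Convolutional Neural Networks and the Cost of Sharp Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional neural networks with square integrable kernels generate continuous images, which suggests that weight decay is at odds with sharp edges. The effect is quantified here for resolution-independent networks with unrestricted channel numbers and unpenalized biases. The images that a network of depth $L$ generates from the unit ball of $L^2$ are shown to have metric entropy at most $108\|w\|^2\delta^{-2/L}$. For binary images with one $C^\alpha$ edge, $\alpha\ge1$, the squared weight norm that a ReLU network needs for squared error $\varepsilon$ is $\varepsilon^{-\rho+o(1)}$. The exponent is $\rho=\frac1\alpha+\frac{1-1/\alpha}{L}$ for generators of every depth $L\ge2$, and $\rho=\frac1\alpha+\frac{3-1/\alpha}{L}$ for end-to-end reproduction of clean inputs when $L\geq 6\alpha+1$. Both exponents tend to the entropy exponent $1/\alpha$ of the class. For near-minimizers of the population training objective this gives a sharp power law for the blur caused by weight decay. It also shows that the trained generator is a denoising prior whose rate exponent approaches the minimax one as the depth grows.

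## 1. Introduction

Whether a convolutional neural network (CNN) trained with weight decay can produce sharp edges is a basic question in imaging. It arises for two kinds of models: i) end-to-end networks, which transform one image into another, and ii) generators, whose range serves as a prior in inverse problems [6]. Habring and Holler [11] modeled both as maps between function spaces and proved that $L^2$ kernels force continuous outputs. They advised changing the regularizer or the architecture when the output is an image. Their theorem is qualitative. It does not say how much an edge is blurred at a given regularization parameter, or whether the resulting prior is statistically inefficient.

We address both questions in the multi-channel version of their model, with unrestricted channel numbers and unpenalized biases. The common principle is that the squared weight norm $\|w\|^2$ of a deep network measures the metric entropy of what it generates.

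- **Entropy.** The range of any network over the unit ball has entropy at most $108\|w\|^2\delta^{-2/L}$ (Theorem 2.3). If the depth may grow, a converse holds for every bounded subset of $\mathrm{BV}\cap L^\infty$ (Corollary 2.5).
- **Edges.** For binary images with one $C^\alpha$ edge and ReLU activation, we determine the exact exponent of the cost of squared error $\varepsilon$ (Theorems 3.2 and 3.6). This covers generators of every depth $L\ge2$, and end-to-end networks with clean input and $L\geq6\alpha+1$.
- **Training.** In these cases, for a natural random edge, near-minimizers of the population objective with parameter $\lambda$ have error $\lambda^{1/(1+\rho)+o(1)}$ (Theorem 3.7). For $C^2$ edges and suitable $\lambda$, the trained generator removes white noise of level $s$ with risk at most $s^{\frac43\frac{L}{L+1}-o(1)}$, while the minimax rate is $s^{4/3}$ (Corollary 3.9).

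The cost induced by weight decay has been characterized for classes of linear CNNs [10, 15]. For nonlinear networks, Jacot [14] bounds the Schatten-$2/L$ quasi-norm of the Jacobian by the weights, and Wen and Jacot [23] study CNNs on a fixed grid as $L\to\infty$. Theorem 2.3 is a global counterpart of that Jacobian bound. Ongie and Parhi [20] describe the quasi-Banach structure of the cost, and Musat [18] relates weight norms to Kolmogorov complexity. Entropy-optimal approximation, including that of edges, is known when the number of weights or bits is counted [9, 21]. The entropy bounds in [2, 19] concern the set of all norm-bounded networks, whereas ours concerns the range of a single one. The guarantees for generative priors in [6, 12] depend on the latent dimension, which is infinite here. We know of no earlier matching bounds for the weight norm that a deep nonlinear CNN needs for edges.

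**Outline of the paper.** Section 2 introduces the networks and relates their weights to entropy. Section 3 proves the lower and upper bounds for edges and applies them to training and denoising. Appendix A collects elementary rules for assembling networks.

## 2. Convolutional Neural Networks in Function Space and Their Entropy

Let $\Omega=(0,1)^2$, $\Omega'=(-1,2)^2$ and $\Sigma=(-r,r)^2$ with a fixed $0<r\le1$. Unmarked norms are $L^2$ norms, with squares summed over channels, and output errors are measured on $\Omega$. We write $e(x)=\exp(2\pi i x)$ and $\hat g(k)=\int g(x)e(-k\cdot x)\,dx$. The letter $B$ denotes a closed unit ball, and $N(\mathcal K,\delta)$ is the least number of closed balls of radius $\delta$ that cover $\mathcal K$. The operator $\mathfrak R$ extends functions on $\Omega'$ by reflection.

**Definition 2.1** (Function space CNN). Let $\sigma:\mathbb R\to\mathbb R$ be 1-Lipschitz and let $C_0,\dots,C_{L-1}\in\mathbb N$, $C_L=1$. Given kernels $w^l\in L^2(\Sigma)^{C_l\times C_{l-1}}$ and biases $b^l\in\mathbb R^{C_l}$, put $(T_lg)_i=\sum_j(\mathfrak Rg_j)*w^l_{ij}$. For $z\in L^2(\Omega')^{C_0}$ define
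$$
g^0=z,\qquad g^l=\sigma(T_lg^{l-1}+b^l)\ \text{ on }\Omega'\quad(1\le l<L),\qquad \mathcal{NN}(z)=T_Lg^{L-1}+b^L\ \text{ on }\Omega .
$$
We set $\|w\|^2=\sum_l\|w^l\|^2$. The *range* $\mathcal G$ of the network is the closure of $\mathcal{NN}(B)$ in $L^2(\Omega)$.

This is the network of [11] with several channels and a particular choice of domains. Its layers are Hilbert–Schmidt operators. The following lemma adapts the multiplicativity of entropy numbers [7] to nonlinear compositions of such operators.

**Lemma 2.2** (Entropy of compositions). *Let $F=F_LT_L\cdots F_1T_1$, where the $T_l$ are Hilbert–Schmidt operators between real Hilbert spaces and the $F_l$ are 1-Lipschitz maps. Then*
$$
\log N(F(B),\delta)\le 3L\Big(\delta^{-2}\prod_l\|T_l\|_{\rm HS}^2\Big)^{1/L}.
$$

*Proof.* Consider first one operator $T$ with singular values $s_i$, and put $\theta=\delta/\sqrt2$. Let $E$ be the finite dimensional ellipsoid whose semi-axes are the $s_i>\theta$. A maximal $\theta$-separated subset of $E$ has at most $\prod_{s_i>\theta}3s_i/\theta$ points, because the balls of radius $\theta/2$ around them are disjoint and lie in $\frac32E$. The remaining coordinates of a point of $T(B)$ have norm at most $\theta$. Since $\log 3x\le\frac32x^2$ for $x\geq1$, we obtain $\log N(T(B),\delta)\le3\|T\|_{\rm HS}^2/\delta^2$.

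Hence, for any $q_l>0$, the map $F_lT_l$ sends each ball of radius $t$ into a union of at most $\exp(3\|T_l\|_{\rm HS}^2/q_l^2)$ balls of radius $q_lt$. We may assume that no $T_l$ vanishes. Choose $q_l$ proportional to $\|T_l\|_{\rm HS}$ with $\prod_lq_l=\delta$, and multiply the numbers of balls. ∎

**Theorem 2.3** (Entropy). *Every network satisfies $\log N(\mathcal G,\delta)\le108\,\|w\|^2\delta^{-2/L}$ for all $\delta>0$.*

*Proof.* As a map into $L^2(\Omega'-\Sigma)$, the operator $\mathfrak R$ has norm at most 2. The subsequent convolution has Hilbert–Schmidt norm at most $|\Omega'|^{1/2}\|w^l\|$. Thus $\|T_l\|_{\rm HS}\le6\|w^l\|$. Apply Lemma 2.2 and the inequality
$$
L\Big(\prod_l\|w^l\|^2\Big)^{1/L}\le\|w\|^2 .\qquad∎ \tag{2.1}
$$

The bound involves neither the biases nor the channel numbers. Its exponent $2/L$ is that of a ball in the Sobolev space $H^L(\Omega)$. The converse below shows that small entropy does not require the generated images to be smooth at any fixed scale.

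**Theorem 2.4** (Dictionaries). *Let $\sigma$ be the ReLU, $L\ge2$, $M\geq2$ and $1\le D\le M$. Let $\varphi_1,\dots,\varphi_M$ be $M$-Lipschitz functions on $\overline\Omega$, bounded by $M$. There is a network of depth $L$ with*
$$
\|w\|^2\le C\,L\,D\,M^{C/L}
$$
*whose range comes within $1/M$ of every sum $\varphi_{i_1}+\dots+\varphi_{i_D}$. The constant $C$ depends only on $r$.*

*Proof.* As input take the $D$ constants $i_p/M$ and the two channels $X_j=\cos(\pi(x_j+1)/3)$. The normalized indicator of $\Sigma$, used as a kernel, preserves constants. It multiplies $X_j$ by a fixed number in $[\frac45,1]$, because $X_j$ equals its own reflection. By Lemma A.1(c), $L-1$ layers can therefore copy the input, each with squared norm at most $CD$. Rescaling the input into $B$ costs another factor $CD$.

The map $X=(X_1,X_2)$ is bi-Lipschitz on $\overline\Omega$, so $(i/M,X(x))\mapsto\varphi_i(x)$ is $CM^2$-Lipschitz. Extend this function to $\mathbb R^3$, keeping its bound and Lipschitz constant, and mollify at scale $cM^{-4}$. By Lemma A.2 the result $F$ has ridge norm at most $CM^{15}$. Apply Lemma A.1(d) to $\sum_pF(i_p/M,X)$, with the normalized indicator of a square of side $cM^{-4}$ as last kernel. For small $c$ the error is at most $1/M$, and $\prod_l\|w^l\|^2\le(CD)^LM^{40}$. Lemma A.1(a) gives the claim. ∎

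Coefficients can be quantized and absorbed into the dictionary. Thus $D$-term approximation to accuracy $\delta$, from a dictionary whose size, Lipschitz constants and coefficients are polynomial in $1/\delta$, costs at most $CLD\delta^{-C/L}$. At large depth no structure is needed.

**Corollary 2.5** (Weight norm and entropy). *Let $\mathcal K$ be bounded in $\mathrm{BV}(\Omega)\cap L^\infty(\Omega)$, let $H(\delta)=\log N(\mathcal K,\delta)$ and $0<\delta\le\frac12$. There are constants $c,C>0$, depending only on $\mathcal K$ and $r$, such that:*

1. *If $L\ge\log(1/\delta)$ and $\operatorname{dist}(f,\mathcal G)\le\delta$ for all $f\in\mathcal K$, then $\|w\|^2\ge cH(2\delta)$.*
2. *For every $L\ge H(\delta)+C\log(1/\delta)$ there is a ReLU network of depth $L$ with $\|w\|^2\le CL$ and $\operatorname{dist}(f,\mathcal G)\le4\delta$ for all $f\in\mathcal K$.*

*Proof.* The first claim follows from Theorem 2.3, since $\delta^{-2/L}\le e^2$. For the second, choose a $2\delta$-net in $\mathcal K$ with at most $e^{H(\delta)}$ elements. Mollification at scale $c\delta^2$ moves them by at most $\delta$ and makes them $C\delta^{-2}$-Lipschitz. Apply Theorem 2.4 with $D=1$ and $M=\lceil e^L\rceil$. ∎

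## 3. Application to Images with Edges

We now fix the depth $L\ge2$ and a smoothness $\alpha\ge1$, and consider the horizon class [8, 17]
$$
\mathcal H_\alpha=\big\{f_\gamma=\mathbf 1_{\{x_2<\gamma(x_1)\}}\;:\;\|\gamma-\tfrac12\|_{C^\alpha(\mathbb R)}\le\tfrac14\big\}.
$$
For integer $\alpha$, $C^\alpha$ means that the derivative of order $\alpha-1$ is Lipschitz. At squared error $\varepsilon$ the entropy of this class is of order $\varepsilon^{-1/\alpha}$. Constants in $\lesssim$ may now depend on $\alpha$, $L$ and $r$.

For a distribution $P$ of images define the errors
$$
\mathcal E_{\rm gen}=\int\operatorname{dist}(f,\mathcal G)^2\,dP(f),\qquad
\mathcal E_{\rm end}=\int\|\mathcal{NN}(f)-f\|^2\,dP(f).
$$
The first is the loss for training a generator by latent optimization [5]. The second is the end-to-end loss for clean inputs. The corresponding exponents are
$$
\rho_{\rm gen}=\frac1\alpha+\frac{1-1/\alpha}{L},\qquad \rho_{\rm end}=\frac1\alpha+\frac{3-1/\alpha}{L}.
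$$

### 3.1. Lower Bounds

**Definition 3.1** (Random edge). Fix $\ell\in C_c^\infty(\mathbb R)$ with $\ell(x_1)=x_1$ on $[0,1]$, and $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$ and $\bar\zeta=\int\zeta>0$. Let $P_\alpha$ be the law of $f_\gamma$ for
$$
\gamma(x_1)=\frac12+c_0\theta\ell(x_1)+c_0\sum_{j\ge1}j^{-2}2^{-j\alpha}\sum_{p=0}^{2^j-1}\omega_{j,p}\,\zeta(2^jx_1-p).
$$
Here $\theta$ is uniform on $[-1,1]$, the $\omega_{j,p}$ are uniform on $\{0,1\}$, and all are independent. The constant $c_0>0$ is so small that $f_\gamma\in\mathcal H_\alpha$ always holds.

Theorem 2.3 alone does not give the right exponents. One must also use that a convolution cannot be adapted to all edge directions at once.

**Theorem 3.2** (Lower bounds). *Let $P=P_\alpha$, let $\sigma$ be any 1-Lipschitz activation, and let $\varepsilon$ be sufficiently small. If $\mathcal E_{\rm gen}\le\varepsilon$, then*
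$$
\|w\|^2\gtrsim\varepsilon^{-\rho_{\rm gen}}/\log^2(1/\varepsilon).
$$
*The same holds with $\mathcal E_{\rm end}$ and $\rho_{\rm end}$.*

*Proof.* **Step 1: A cube of images.** Let $j$ be the largest index for which $a=c_0j^{-2}2^{-j\alpha}$ satisfies $6\varepsilon\le\delta^2:=\bar\zeta^2a/128$. Put $D=2^j$. Then
$$
a\lesssim\varepsilon,\qquad D\gtrsim(\varepsilon\log^2(1/\varepsilon))^{-1/\alpha}. \tag{3.1}
$$
Write $\omega=(\omega_{j,p})_p$ and $\gamma=\gamma_\theta+a\sum_p\omega_p\zeta(D\,\cdot-p)$. On $[0,1]$ we have $\gamma_\theta=\gamma_0+c_0\theta x_1$, where $\gamma_0$ contains the other levels. Then $f_\gamma=f_{\gamma_\theta}+\sum_p\omega_pg_p$, where $g_p$ is the indicator of a sliver of area $\bar\zeta a/D$ over $I_p=(p/D,(p+1)/D)$.

With $\beta=\mathbf 1_{(0,1)}-\mathbf 1_{(-1,0)}$, the functions
$$
\psi_p(x)=\Big(\frac D{2a}\Big)^{1/2}\mathbf 1_{I_p}(x_1)\,\beta\Big(\frac{x_2-\gamma_\theta(x_1)}a\Big)
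$$
are orthonormal in $L^2(\Omega)$. The map $\Pi u=(\langle u,\psi_p\rangle)_p$ is a contraction, and
$$
\Pi f_\gamma=\Pi f_{\gamma_\theta}+\bar\zeta\Big(\frac a{2D}\Big)^{1/2}\omega . \tag{3.2}
$$

**Step 2: The last layer.** Let $\phi$ be the Fourier transform in $x_1$ of $\mathbf 1_{I_p}e(-k_2\gamma_0)$, so that $\|\phi\|^2=1/D$. Then
$$
|\hat\psi_p(k)|^2=\tfrac12Da\,|\hat\beta(ak_2)|^2\,|\phi(k_1+c_0\theta k_2)|^2 .
$$
We average over $\theta$ and use $|\hat\beta(t)|\lesssim\min(|t|,1)$ to obtain
$$
\mathbb E_\theta|\hat\psi_p(k)|^2\le\frac{a^2}{4c_0}\,\frac{|\hat\beta(ak_2)|^2}{|ak_2|}\lesssim a^2 .
$$
The last layer uses no padding, since $\Omega-\Sigma\subset\Omega'$. Plancherel's theorem therefore gives
$$
\mathbb E\|\Pi T_L\|_{\rm HS}^2=\sum_p\mathbb E\|T_L^*\psi_p\|^2\le\sum_p\mathbb E\int|\hat w^L|^2|\hat\psi_p|^2\lesssim Da^2\|w^L\|^2 .
$$
By Markov's inequality we can fix $(\gamma_0,\theta)$ such that $\|\Pi T_L\|^2_{\rm HS}\lesssim Da^2\|w^L\|^2$ and the mean error over $\omega$ is at most $3\varepsilon$. At least half of all $\omega$ then have squared error at most $6\varepsilon\le\delta^2$.

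**Step 3: Generators.** Cover $\Pi\mathcal G$ by balls of radius $\delta$. The doubled balls contain at least half of the points (3.2). Two of these points in the same doubled ball have Hamming distance at most $32D\delta^2/(\bar\zeta^2a)=D/4$. By Hoeffding's inequality, one ball contains at most $2^De^{-D/8}$ points. For $D\geq16$ it follows that
$$
\log N(\Pi\mathcal G,\delta)\ge D/16 .
$$
Apply Lemma 2.2 with $\Pi T_L$ as last operator. This gives $D^L\lesssim\delta^{-2}Da^2\prod_l\|w^l\|^2$, that is,
$$
\prod_l\|w^l\|^2\gtrsim D^{L-1}/a .
$$

**Step 4: End-to-end networks.** Define $U:\mathbb R^D\to L^2(\Omega')$ by $Uy=\sqrt D\sum_py_pg_p$. All images of the cube lie in $f_{\gamma_\theta}+U(B)$. Young's inequality gives $\|T_1g_p\|\le(a/D)\|w^1\|$, so $\|T_1U\|_{\rm HS}^2\le a^2\|w^1\|^2$. Repeat Step 3 for the map $y\mapsto\Pi\,\mathcal{NN}(f_{\gamma_\theta}+Uy)$, whose first operator is $T_1U$. The result is
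$$
\prod_l\|w^l\|^2\gtrsim D^{L-1}/a^3 .
$$
In both cases (2.1) and (3.1) finish the proof. ∎

### 3.2. Approximation Results

From now on $\sigma$ is the ReLU. We use the language of Appendix A, in which the *size* of a network is $\prod_l\|w^l\|^2$. With $K=1/\varepsilon$ and $D=K^{1/\alpha}$, the proof above tells us to aim for the sizes $KD^{L-1}$ and $K^3D^{L-1}$.

Smoothing with an approximate identity at scale $1/K$ in the last layer would contribute a factor $K^2$. To reduce this to $K$, we let the last activation produce chirps, which the last convolution compresses into an edge.

**Conventions.** Fix $\eta=1/n$ with an integer $n\geq 2$, and let $K$ be large. Constants may depend on $\eta$, except for the one in $K^{O(\eta)}$, which depends only on $L$. All kernels are supported in $[-20\tau,20\tau]^2$ with $\tau=r/(40L)$. The padding then does not affect the output on $\Omega$, so we compute with convolutions on $\mathbb R^2$.

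Fix an integer $q\ge\alpha$ and $\kappa\in C_c^\infty(-\tau,\tau)$ with integral 1 and vanishing moments of orders $1,\dots,q$. Put $\kappa_m=m\kappa(m\,\cdot)$. An error is *negligible* if it is $O(K^{C-\eta q})$ uniformly, with $C$ independent of $q$. We take $q$ so large that all such errors are $O(K^{-2})$.

Suppose that $|\partial_i^{q+1}g|\lesssim m_i^{q+1}$ for $i=1,2$, with $m_i\geq1$. By Taylor's formula, convolution with $\kappa_{m_1K^\eta}\otimes\kappa_{m_2K^\eta}$ changes $g$ by a negligible amount. This kernel has bounded $L^1$ norm and squared $L^2$ norm $\lesssim m_1m_2K^{2\eta}$. We say that it *copies* $g$ at this cost.

For $f_\gamma\in\mathcal H_\alpha$ put
$$
\tilde\gamma=\gamma*\kappa_D,\qquad t(x)=\tilde\gamma(x_1)-x_2 .
$$
Then $|\tilde\gamma-\gamma|\lesssim1/K$, $|\tilde\gamma'|\lesssim1$ and $|\tilde\gamma^{(k)}|\lesssim D^k$ for all $k$.

Finally, let $S$ be a smooth nondecreasing function that equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$, and put $\varphi=S(2\,\cdot)-S$. Fix $\chi\in C_c^\infty(-3\tau,3\tau)$ with $\chi=1$ on $[-2\tau,2\tau]$, and define the chirp
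$$
\Phi_\mu(t)=\chi(t)\,e(\mu t^2/2).
$$
The next lemma is a form of pulse compression as used in radar [16].

**Lemma 3.3** (Pulse compression). *Let $K^\eta\le R\le K$ and $\mu=RK^\eta$. There is $k_R\in C_c^\infty(-\tau,\tau)$ with $\|k_R\|^2\lesssim K^\eta$ such that, for all $t\in\mathbb R$ and up to a negligible error,*
$$
\int k_R(y)\,\Phi_\mu(t+y)\,dy=\varphi(Rt).
$$

*Proof.* The functions $V(y)=\varphi(y)e(-K^\eta y^2/(2R))$ form a bounded family in $C_c^\infty$. Put $h(y)=K^\eta\hat V(K^\eta y)$. Fourier inversion gives
$$
\int h(y)e(\mu ty)\,dy=V(Rt)=\varphi(Rt)\,e(-\mu t^2/2).
$$
Define $k_R(y)=\chi(3y)h(y)e(-\mu y^2/2)$. It has the stated support and norm, and the integral in the lemma equals
$$
e(\mu t^2/2)\int\chi(3y)\,\chi(t+y)\,h(y)\,e(\mu ty)\,dy .
$$
If $|t|\le\tau$, then $\chi(t+y)=1$ on the support of $\chi(3\,\cdot)$. Removing $\chi(3y)$ causes a negligible error by the rapid decay of $\hat V$, and we obtain $\varphi(Rt)$.

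If $|t|>\tau$, then $\varphi(Rt)=0$. The $k$-th derivative of the amplitude has $L^1$ norm $\lesssim K^{\eta k}$, while $\mu|t|\ge\tau K^{2\eta}$. Repeated integration by parts shows that the integral is negligible. ∎

The kernels of the last layer will be
$$
v_R=K\mathbf 1_{(-1/(2K),\,1/(2K))}\otimes k_R,\qquad v_0=K\mathbf 1_{(-1/(2K),\,1/(2K))}\otimes\kappa_{K^{2\eta}} .
$$
Their squared norms are $\lesssim K^{1+2\eta}$.

It remains to produce the chirps $\Phi_\mu(t(x))$. They oscillate at frequencies up to about $K$ in both directions, whereas each earlier layer may spend only about $D$. For generators we split the phase by Chinese remaindering, a device from the theory of shallow circuits [3].

**Lemma 3.4** (Chirps from a latent code). *Let $L\geq2$, and let $R,\mu$ be as in Lemma 3.3. There is a module of depth $L$ and size $\lesssim K^{1+O(\eta)}D^{L-1}$ with the following property. For each $f_\gamma\in\mathcal H_\alpha$, some input with $O(\log K)$ uniformly bounded channels yields the output $\Phi_\mu(t)*v_R$ up to a negligible error. The same holds for $S(K^\eta t)*v_0$.*

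*Proof.* The channel $t$ can be copied through $L-1$ layers at cost $DK^{2\eta}$ each. The function $S(K^\eta\,\cdot)$ has ridge norm $K^{O(\eta)}$, so Lemma A.1(d) proves the last assertion. We turn to the chirp.

**Step 1: Encoding the phase.** Put $h=1/(DK^\eta)$. For $i\in\{0,1\}$, divide the plane into vertical strips of width $h$ centered at $x_1\in h(\mathbb Z+i/2)$. On one strip, replace $\tilde\gamma$ by its Taylor polynomial of degree $q$. With a negligible error this turns $\mu t^2/2$ into a polynomial $\Theta$ of degree at most $2q$, and $|\nabla\Theta|\lesssim K^2$ on the part of the strip in $\Omega'$.

Let $Q=\lceil K\rceil^q$, and let $\nu(x)\in\mathbb Z^2$ be the lattice point nearest to $Qx$. By Chebyshev's estimate, the primes $p\le C\log K$ have product $Z\ge Q^{2q+1}$ for a suitable $C$. Round the coefficients of the polynomial $\nu\mapsto\Theta(\nu/Q)$ to multiples of $1/Z$. For $|\nu|\lesssim Q$ this changes its values by $O(1/Q)$.

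Every multiple of $1/Z$ is congruent modulo 1 to a sum $\sum_pc_p/p$ with integers $c_p$. Hence there are functions $A_p:\mathbb Z^2\to[0,1)$, each $p$-periodic in both variables, such that on the strip
$$
\mu\,t(x)^2/2\equiv\sum_pA_p(\nu(x))\pmod 1 \tag{3.3}
$$
up to a negligible error. Define the input channel $a_{i,p}(x)=A_p(\nu(x))$, using the strip of family $i$ that contains $x$.

**Step 2: Transport.** In each of the first $L-1$ layers, convolve $a_{i,p}$ with the normalized indicator of
$$
E_p=\Big\{y:\ |y_1|\le\frac h{16L},\ \ |y_2|\le\tau,\ \ \operatorname{dist}_\infty(Qy,p\mathbb Z^2)\le\frac1{16L}\Big\}.
$$
This kernel has squared norm $1/|E_p|\lesssim p^2/h$. The values of the channel stay in $[0,1]$. They stay exactly unchanged at every $x$ such that $\operatorname{dist}_\infty(Qx,\mathbb Z^2)\le\frac14$ and $x_1$ is within $3h/8$ of a center of family $i$. Indeed, all points entering the average lie in the same strip and have the same $\nu$ modulo $p$. Let $a_i$ be the sum over $p$ of the transported channels.

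Two further input channels mark these good points. They are the indicators of $\{\operatorname{dist}(x_1,h\mathbb Z)\le h/4\}$ and of $\{\operatorname{dist}_\infty(Qx,\mathbb Z^2)\le\frac18\}$. Convolve each $L-1$ times with the normalized indicator of $E_1$, and call the results $\omega$ and $g$. Both take values in $[0,1]$, and they have these properties:

- Where $\omega>0$, the point $x_1$ is within $5h/16$ of a center of family 0.
- Where $\omega<1$, the point $x_1$ is within $5h/16$ of a center of family 1.
- The function $g$ is $1/Q$-periodic, has mean $1/16$, and vanishes unless $\operatorname{dist}_\infty(Qx,\mathbb Z^2)\le\frac14$.

By Lemma A.1(b), a module of depth $L-1$ and size $\lesssim K^{O(\eta)}D^{L-1}$ outputs $(a_0,a_1,\omega,g,t)$.

**Step 3: Decoding.** Consider
$$
F(a_0,a_1,\omega,g,t)=16\,g\,\chi(t)\big[\omega\,e(a_0)+(1-\omega)\,e(a_1)\big].
$$
The $a_i$ range over an interval of length $O(\log K)$. After rescaling them, Lemma A.2 bounds the ridge norm of $F$ by a power of $\log K$. By (3.3) and Step 2, $F$ evaluates to $16g\,\Phi_\mu(t)$ up to a negligible error.

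The function $16g-1$ is bounded and has mean zero on each cell of side $1/Q$. The function $y\mapsto v_R(y)\Phi_\mu(t(x-y))$ has total variation $O(K^C)$. Poincaré's inequality on each cell shows that $((16g-1)\Phi_\mu(t))*v_R=O(K^C/Q)$, which is negligible. Lemma A.1(d) with the kernel $v_R$ completes the proof. ∎

An end-to-end network is not handed such a code. It must read the phase from the image, and we do this one scale at a time.

**Lemma 3.5** (Chirps from the image). *Let $L\ge6\alpha+1$, and let $R,\mu$ be as in Lemma 3.3. There is a module of depth $L$ and size $\lesssim K^{3+O(\eta)}D^{L-1}$ that maps every $f_\gamma\in\mathcal H_\alpha$ to $\Phi_\mu(t)*v_R$ up to a negligible error. The same holds for $S(K^\eta t)*v_0$.*

*Proof.* **Step 1: Locating the edge.** Let $\vartheta\in C_c^\infty(-20\tau,20\tau)$ be even and nonnegative, with integral 1 and constant value $\vartheta_0>0$ on $[-10\tau,10\tau]$. The function $\Psi(y)=\vartheta_0^{-1}\int_0^y\vartheta$ is nondecreasing and equals $y$ on that interval. For $j=0,\dots,n$ put $m_j=D^{j/n}$ and
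$$
u_j(x)=\vartheta_0^{-1}\big(f_\gamma*(\kappa_{m_j}\otimes\vartheta)(x)-\tfrac12\big)=\int\kappa_{m_j}(y)\,\Psi(\gamma(x_1-y)-x_2)\,dy .
$$
For $j=n$, the argument of $\Psi$ differs from $t(x)$ by $O(1/D)$. Hence $u_n=t$ where $|t|\le5\tau$. Elsewhere $u_n$ has the sign of $t$ and $|u_n|\ge4\tau$. Consequently,
$$
\Phi_\mu(u_n)=\Phi_\mu(t),\qquad S(K^\eta u_n)=S(K^\eta t). \tag{3.4}
$$

Put $u_{-1}=0$, $M_0=1$, $M_j=m_{j-1}^\alpha$ for $j\ge1$, and $d_j=M_j(u_j-u_{j-1})$. We claim that
$$
|\partial_1^k\partial_2^{k'}u_j|+|\partial_1^k\partial_2^{k'}d_j|\lesssim m_j^k\qquad(k,k'\geq0). \tag{3.5}
$$
For $u_j$ and $d_0$ this is clear. For $j\geq1$, note that $\Psi(\gamma(x_1)-x_2)$ and all its $x_2$-derivatives are uniformly $C^\alpha$ in $x_1$. The kernel $\kappa_{m_j}-\kappa_{m_{j-1}}$ and its derivatives annihilate polynomials of degree at most $q$. Taylor's formula therefore bounds $|\partial_1^k\partial_2^{k'}(u_j-u_{j-1})|$ by a multiple of
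$$
\int|y|^\alpha\,|\partial^k(\kappa_{m_j}-\kappa_{m_{j-1}})|\,dy\lesssim m_j^k\,m_{j-1}^{-\alpha},
$$
which proves (3.5).

In particular, $u_n$ can be computed and then copied up to depth $L-1$ by a module of size $\lesssim K^{O(\eta)}D^{L-1}$. Together with (3.4), this proves the assertion on $S(K^\eta t)*v_0$.

**Step 2: Factoring the chirp.** Telescoping gives
$$
e(\mu u_n^2/2)=\prod_{j=0}^nF_j(u_j,d_j),\qquad F_j(u,d)=e\Big(\frac\mu{M_j}\,d\,\Big(u-\frac d{2M_j}\Big)\Big).
$$
Let $\Lambda_j=K^{1+\eta}/M_j$, so that $1\le\Lambda_j\le K^{2\eta}(D/m_j)^\alpha$. On bounded sets, the derivatives of $F_j$ of order $k$ are $\lesssim\Lambda_j^k$. By Lemma A.2 its ridge norm is $\lesssim\Lambda_j^3$. By (3.5) and the chain rule,
$$
|\partial_1^k\partial_2^{k'}F_j(u_j,d_j)|\lesssim(\Lambda_jm_j)^k\Lambda_j^{k'} .
$$

We compute $(u_j,d_j)$ in the first layer, with squared norm $\lesssim M_j^2m_j$. We copy this pair through layers $2,\dots,L-2$, at cost $m_jK^{2\eta}$ each. We then apply Lemma A.1(d) with $F_j$ and a kernel that copies $F_j(u_j,d_j)$, at cost $\Lambda_j^2m_jK^{2\eta}$. The resulting module has depth $L-1$ and size
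$$
\lesssim K^{O(\eta)}M_j^2\Lambda_j^8\,m_j^{L-1}\lesssim K^{2+O(\eta)}(D/m_j)^{6\alpha}m_j^{L-1}\le K^{2+O(\eta)}D^{L-1},
$$
where the last step uses $L-1\ge6\alpha$.

**Step 3: Multiplying the factors.** Run these $n+1$ modules and the one for $u_n$ side by side. The function $(u,y_0,\dots,y_n)\mapsto\chi(u)\prod_jy_j$ does not depend on $K$, so its ridge norm is $O(1)$. Apply Lemma A.1(d) with the kernel $v_R$, and use (3.4). Each step amplifies earlier errors by at most a fixed power of $K$, so they remain negligible. ∎

Summing the compressed chirps over all scales yields the upper bounds.

**Theorem 3.6** (Upper bounds). *Let $\sigma$ be the ReLU, $\alpha\ge1$ and $\eta'>0$. For all sufficiently small $\varepsilon$ the following hold, with constants that also depend on $\eta'$.*

1. *If $L\ge2$, there is a network with $\|w\|^2\lesssim\varepsilon^{-\rho_{\rm gen}-\eta'}$ and $\operatorname{dist}(f,\mathcal G)^2\le\varepsilon$ for all $f\in\mathcal H_\alpha$.*
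2. *If $L\ge6\alpha+1$, there is a network with $\|w\|^2\lesssim\varepsilon^{-\rho_{\rm end}-\eta'}$ and $\|\mathcal{NN}(f)-f\|^2\le\varepsilon$ for all $f\in\mathcal H_\alpha$.*

*Proof.* Choose $J$ with $R_*=2^JK^\eta\in(K/2,K]$. Then
$$
S(R_*t)=S(K^\eta t)+\sum_{j=0}^{J-1}\varphi(2^jK^\eta t).
$$
Add the real parts of the outputs of the corresponding $O(\log K)$ modules from Lemma 3.4 or Lemma 3.5. By Lemma 3.3 and the moment conditions on $\kappa$, the sum equals
$$
K\int_{-1/(2K)}^{1/(2K)}S\big(R_*(\tilde\gamma(x_1-y)-x_2)\big)\,dy
$$
up to a negligible error. This function takes values in $[0,1]$, and it agrees with $f_\gamma$ unless $|x_2-\gamma(x_1)|\lesssim1/K$. The squared error is therefore at most $C/K$, and we take $K=C/\varepsilon$.

Combining the modules, and in the first case rescaling the input into $B$, costs powers of $\log K$. The sizes are thus $\lesssim K^{1+O(\eta)}D^{L-1}$ and $\lesssim K^{3+O(\eta)}D^{L-1}$, respectively. Apply Lemma A.1(a) and choose $\eta$ small. ∎

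### 3.3. Network Training

Consider the objective
$$
\mathcal J_\lambda=\mathcal E+\lambda\|w\|^2,\qquad \mathcal E\in\{\mathcal E_{\rm gen},\mathcal E_{\rm end}\},
$$
over ReLU networks of depth $L$ with arbitrary channel numbers. A *near-minimizer* is a network whose objective is at most twice the infimum.

**Theorem 3.7** (Blur caused by weight decay). *Let $P=P_\alpha$. Take either $(\mathcal E,\rho)=(\mathcal E_{\rm gen},\rho_{\rm gen})$ with $L\ge2$, or $(\mathcal E,\rho)=(\mathcal E_{\rm end},\rho_{\rm end})$ with $L\ge6\alpha+1$. As $\lambda\to0$, all near-minimizers satisfy*
$$
\mathcal E=\lambda^{\frac1{1+\rho}+o(1)},\qquad\|w\|^2=\lambda^{-\frac\rho{1+\rho}+o(1)} .
$$
*Both upper bounds hold for every distribution $P$ on $\mathcal H_\alpha$.*

*Proof.* Put $\varepsilon=\lambda^{1/(1+\rho)}$. Theorem 3.6 gives $\inf\mathcal J_\lambda\le\varepsilon^{1-o(1)}$. Hence near-minimizers have $\mathcal E\le\varepsilon^{1-o(1)}$ and $\|w\|^2\le\varepsilon^{-\rho-o(1)}$. For $P=P_\alpha$, Theorem 3.2 turns each of these upper bounds into the claimed lower bound for the other quantity. ∎

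Next we use a generator as a prior. We observe $Y=f+sW$, where $W$ is Gaussian white noise on $\Omega$. The estimate $\hat f$ minimizes $\|u\|^2-2\langle Y,u\rangle$ over $u\in\mathcal G$. The following bound holds for arbitrary weights, however they were obtained. Its proof is the standard chaining argument for least squares [4].

**Theorem 3.8** (Denoising). *There is an absolute constant $C$ such that, for every network of depth $L\ge2$ and every $f\in L^2(\Omega)$,*
$$
\mathbb E\|\hat f-f\|^2\le3\operatorname{dist}(f,\mathcal G)^2+C\big(s^2\|w\|^2\big)^{\frac L{L+1}} .
$$

*Proof.* We may assume $w\ne0$. By Theorem 2.3, $\mathcal G$ is compact and its entropy integral is finite. Thus $W$ has a continuous version on $\mathcal G$, and $\hat f$ exists. Let $u_0\in\mathcal G$ be nearest to $f$, and put
$$
Z(t)=\sup\{\langle W,u-u_0\rangle:\ u\in\mathcal G,\ \|u-u_0\|\le t\}.
$$
Dudley's inequality [22, §8.1] bounds the $L^3$ norm of $Z(t)$ by
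$$
C\int_0^{2t}\sqrt{\log N(\mathcal G,\delta)}\,d\delta\le C'\|w\|\,t^{1-1/L}.
$$

By the definition of $\hat f$, we have $\|\hat f-f\|^2\le\|u_0-f\|^2+2s\langle W,\hat f-u_0\rangle$. Together with $\|\hat f-u_0\|^2\le2\|\hat f-f\|^2+2\|u_0-f\|^2$, this gives
$$
\|\hat f-f\|^2\le3\|u_0-f\|^2+2X,\qquad X=\sup_{u\in\mathcal G}\big(2s\langle W,u-u_0\rangle-\tfrac14\|u-u_0\|^2\big).
$$
Let $t=(s\|w\|)^{L/(L+1)}$, so that $sZ(2^kt)$ has $L^3$ norm at most $C'2^kt^2$. Splitting $\mathcal G$ into dyadic shells around $u_0$ gives
$$
X\le2sZ(t)+\sum_{k\ge1}\big(2sZ(2^kt)-4^{k-2}t^2\big)_+ .
$$
Since $(x-y)_+\le x^3/y^2$ for $x\geq0$ and $y>0$, the $k$-th summand has expectation at most $C2^{-k}t^2$. Hence $\mathbb EX\le Ct^2$. ∎

**Corollary 3.9** (Trained priors). *Let $f\sim P$, and let the generator be a near-minimizer of $\mathcal E_{\rm gen}+\lambda\|w\|^2$.*

1. *Let $P$ be any distribution on $\mathcal H_\alpha$ and $L\ge2$. Put $\varepsilon=s^{2/(1+\rho_{\rm gen}+1/L)}$ and $\lambda=\varepsilon^{1+\rho_{\rm gen}}$. Then, as $s\to0$,*
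$$
\mathbb E\|\hat f-f\|^2\le s^{\,2/\left(1+\frac1\alpha+\frac{2-1/\alpha}L\right)-o(1)} .
$$
2. *Let $P$ be any distribution on a class $\mathcal K$ as in Corollary 2.5, let $s\le\frac12$ and $\lambda=s^2$. Minimize also over all depths $L\ge\max(2,\log(1/s))$. Then, with a constant depending only on $\mathcal K$ and $r$,*
$$
\mathbb E\|\hat f-f\|^2\le C\inf_{s\le\delta\le1/2}\big(\delta^2+s^2H(\delta)\big)+Cs^2\log(1/s).
$$

*Proof.* For the first claim, insert the upper bounds of Theorem 3.7 into Theorem 3.8.

For the second, $L\ge\log(1/s)$ implies $x^{L/(L+1)}\le e^2(x+s^2)$ for all $x\ge0$. Theorem 3.8 therefore bounds the risk by $C(\mathcal J_{s^2}+s^2)$. Estimate the infimum of $\mathcal J_{s^2}$ by Corollary 2.5(2) with $L=\lceil H(\delta)+C\log(1/s)\rceil$. ∎

**Remark 3.10** (Comparison with known rates). As $L\to\infty$, the exponent in the first claim tends to $2\alpha/(\alpha+1)$, the minimax exponent for edge estimation [8, 17]. For $\alpha=2$ it equals $\frac43\frac L{L+1}$. From $L=4$ on, this improves on the rate $s$ that is guaranteed, up to logarithms, for total variation denoising on BV balls [13]. The infimum in the second claim is the entropy expression that determines minimax rates for rich classes [24].

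## 4. Conclusion

The squared $L^2$ norm of the kernels bounds the entropy of the images that a CNN can generate. For the horizon class, we found the exact exponent of the norm that edges require, and with it the law by which weight decay blurs them. This exponent exceeds the entropy exponent only by a term of order $1/L$. The continuity proved in [11] is therefore compatible with nearly minimax recovery of edges: for deep generators trained on the image distribution, plain weight decay is enough to guarantee such a rate.

**Limitations.** The training results concern near-minimizers of a population objective. Finite training sets and gradient descent are not analyzed, although Theorem 3.8 applies to any weights. The constructions use wide layers and finely structured kernels, and the constants in Theorems 3.2 and 3.6 depend on the depth.

The exact exponents are proved for a single edge. In the end-to-end case they are proved for clean inputs, and for $L<6\alpha+1$ we have only the lower bound. The denoising rates are upper bounds. Skip connections, normalization layers and untrained generators with a fixed input are not treated.

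## Appendix A. Network Constructions Used in the Proofs

Here $\sigma$ is the ReLU. A *module* of depth $l$ is a network with $l$ convolutional layers and any number of output channels on $\Omega'$, with no activation after the last layer. Its *size* is $\prod_{i\le l}\|w^i\|^2$. Complex quantities are stored in two real channels, which costs a constant factor per layer.

A function $F$ has *ridge norm* at most $A$ on a set $E\subset\mathbb R^d$ if it is a uniform limit on $E$ of finite sums
$$
c_0+\sum_{k\geq1}c_k\,\sigma(\omega_k\cdot a+\beta_k),\qquad|\omega_k|\le1,\quad\sum_{k\geq1}|c_k|\le A .
$$

**Lemma A.1** (Assembling modules).

(a) *A module of depth $l$ and size $p>0$ can be rescaled, without changing its output, so that $\|w\|^2=lp^{1/l}$.*

(b) *Any $m$ modules of depth $l$ and size at most $p$ can be run side by side, with their outputs listed or added, at size at most $m^lp$.*

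(c) *A composition of affine convolutional layers without activations is realized by a module in which the squared norm of each layer grows by a factor of at most 4.*

(d) *Suppose that a module of depth $l$ and size $p$ has outputs $a(x)\in E$, and that $F$ has ridge norm at most $A$ on $E$. For any kernel $v$, the function $F(a)*v$ is computed to any prescribed uniform accuracy by a module of depth $l+1$ and size at most $CpA^2\|v\|^2$, with an absolute constant $C$.*

*Proof.* (a) Multiply $w^i$ by $c_i>0$ and $b^i$ by $c_1\cdots c_i$, where $\prod_ic_i=1$. By positive homogeneity the output is unchanged, and the $c_i$ can be chosen to equalize the norms of the layers.

(b) Apply (a) and stack the modules. Each layer then has squared norm at most $mp^{1/l}$.

(c) Use $a=\sigma(a)-\sigma(-a)$ between consecutive layers.

(d) Choose a finite sum that approximates $F$. Replace the outputs of layer $l$ by the channels $|c_k|^{1/2}(\omega_k\cdot a+\beta_k)$. This multiplies the squared norm of that layer by at most $A$. In the new layer use the kernels $c_k|c_k|^{-1/2}v$ and the bias $c_0\int v$. Their squared norm is at most $A\|v\|^2$. ∎

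The last lemma is a version of Barron's argument [1].

**Lemma A.2** (Ridge norm of smooth functions). *Let $\Lambda\ge1$, and suppose that $|\partial^\beta F|\le C_\beta\Lambda^{|\beta|}$ for all multi-indices $\beta$ on the ball of radius $2R$ in $\mathbb R^d$. Then $F$ has ridge norm at most $C\Lambda^{2+d/2}$ on the ball of radius $R$, where $C$ depends only on $d$, $R$ and the $C_\beta$.*

*Proof.* Multiply $F$ by a fixed cutoff and write $F(a)=\int\hat F(\xi)e(\xi\cdot a)\,d\xi$. For $g(y)=e(|\xi|y)$ and $|y|\le R$,
$$
g(y)=g(-R)+g'(-R)\,\sigma(y+R)+\int_{-R}^Rg''(\beta)\,\sigma(y-\beta)\,d\beta .
$$
Insert $y=\xi\cdot a/|\xi|$ and approximate the integrals by finite sums. This bounds the ridge norm by $C\int(1+|\xi|^2)|\hat F|\,d\xi$. By the Cauchy–Schwarz inequality and Plancherel's theorem, the integral is at most
$$
C\Lambda^{2+d/2}\,\big\|(1+|\xi|^2/\Lambda^2)^{d+1}\hat F\big\|\le C'\Lambda^{2+d/2}. \qquad∎
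$$
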